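# Surplus components in variational change-point detection: a Mumford–Shah limit and a sharp detection threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MICH method of Berlind, Cappello and Madrid Padilla stacks $L$ single change-point models and fits them to a length $T$ series by mean-field variational inference. Its statistical guarantees concern $L=1$. In practice $L$ may far exceed the number of changes, and the surplus components are regarded as harmless. We determine the optimal variational posterior for mean changes when $T^c\le L\le T$. Each surplus component is asymptotically uniform in location, yet together they form a smoother of bandwidth $h_t\approx\sqrt{T(T-t)/L}$. A jump of size $\kappa$ at time $t$ receives exactly one component above the threshold $\kappa^2h_t=4\log(T/h_t)$, and none below it. Above the threshold, that component converges in total variation to the posterior of an oracle, and its credible sets have nominal frequentist coverage. These conclusions persist under trends and random-walk drift that the model does not contain, and over this class of drifts no procedure can lower the constant 4. For $L\gg T^{2/3}$, the exact posterior of the same model is provably worse than its variational approximation.

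## 1 Introduction

Change-point detection asks how many breaks a sequence contains, where they lie, and how precisely they can be located. Berlind et al. (2025) address these questions with the Multiple Independent CHange-point (MICH) model. For mean changes it is the sum of single effects model of Wang et al. (2020) with a step-function design. The signal is a sum of $L$ one-jump components, and the posterior is replaced by a product over components. A component with a small credible set is reported as a change.

In simulations these sets are far smaller than those of competing methods and still cover. The statistical theory, however, treats one component and one change. With several changes the method relies on two empirical observations: an informative component is well calibrated, and a surplus component stays diffuse and does no harm. The second supports the conservative choice $L=\lceil T/\log T\rceil$ mentioned by Berlind et al. (2025), and the choice $L\asymp\sqrt{T/\log T}$ mentioned by Cappello and Madrid Padilla (2025) for variance changes.

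We show that calibration and diffuseness both hold, but that the surplus components are far from inactive. Collectively they change which signals the method fits and which jumps it can see.

### 1.1 List of Contributions

**A Mumford–Shah Limit.** The fitted mean agrees to first order with a least squares fit that breaks at the detected jumps and penalizes squared increments elsewhere (Theorem 1). The number of components acts as a smoothing parameter.

**A Sharp and Optimal Threshold.** We find the exact jump size at which a component leaves the diffuse state (Theorem 1). There are no spurious or duplicate components, even when the baseline drifts. The threshold equals the information-theoretic detection boundary for the drifts that the method tolerates (Theorem 2).

**Coverage.** Credible sets for multiple changes have asymptotic frequentist coverage and size $O_P(\kappa^{-2})$, all the way down to the threshold (Corollary 1).

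**The Role of the Approximation.** On pure noise with $L=\lceil T/\log T\rceil$, the exact posterior mean has average squared error at least $c/\log^2T$. The variational mean has error $O_P((T\log T)^{-1/2})$ (Theorem 3).

**Computation.** The results apply to every limit point of backfitting from an explicit initialization (Proposition 1).

### 1.2 Related Work

The stacked construction and its algorithm are due to Wang et al. (2020). Cappello and Madrid Padilla (2025) and Berlind et al. (2025) prove localization rates for a single component. We know of no earlier analysis of these models with a diverging number of surplus components.

The limiting criterion is the one-dimensional model of Mumford and Shah (1989), also called the weak string (Blake and Zisserman, 1987). The closest statistical work is Romano et al. (2022), who fit jumps plus a random walk by penalized likelihood. They prove consistency for fixed jump sizes, with a $C\log T$ penalty and a bounded number of fitted changes. That result gives neither a detection boundary nor confidence sets. Wu and Zhou (2019) treat jumps in smooth trends. Cui et al. (2024) add a Gaussian background to the sum of single effects by hand. In our setting the background and the penalty both arise from the mean-field approximation.

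Zhang and Gao (2020) gave examples in which a variational posterior contracts faster than the exact one. Pham et al. (2026) study variational limits for mixtures with a fixed number of redundant components.

Penalties that depend on scale are central to Dümbgen and Spokoiny (2001) and Verzelen et al. (2023), and our lower bound follows the many-hypotheses argument of the former. The oracle posterior is classical (Ibragimov and Has'minskii, 1981), and its coverage comes from the invariance argument of Pitman (1939).

### 1.3 Outline of the Paper

Section 2 gives the model and assumptions, Section 3 the results, and Section 4 their limitations. Proofs are in the Appendix.

### 1.4 Notation

Let $x_t\in\mathbb R^T$ have entries $\mathbb 1\{s\ge t\}$, and let $n_t=T-t+1$. The norm $\|\cdot\|$ is Euclidean. Limits are taken as $T\to\infty$. Positive constants $c,C$ may change between lines.

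## 2 The Overspecified MICH Model

We observe
$$y=f+z,\qquad f=g+\sum_{j=1}^{L^*}\kappa_jx_{t_j},\qquad z\sim\mathcal N(0,I_T),$$
where $g$ is an unknown baseline. The fitted model is
$$y\mid\mu\sim\mathcal N(\mu,I_T),\qquad \mu=\mu_0\mathbf 1+\sum_{\ell=1}^Lb_\ell x_{\tau_\ell},\qquad b_\ell\sim\mathcal N(0,\omega_0^{-1}),\quad\tau_\ell\sim\pi,$$
with independent priors and $\omega_0>0$ fixed. We use the weighted prior $\pi_t\propto\sqrt{n_t}$ of Berlind et al. (2025), trimmed to $\mathcal T=\{t\ge2:n_t\ge n_0\}$.

### 2.1 Mean-Field Variational Approximation

Put $\bar\omega_t=n_t+\omega_0$ and $u_t=x_t/\sqrt{\bar\omega_t}$. Let $w$ be the probability vector on $\mathcal T$ proportional to $\pi_t/\sqrt{\bar\omega_t}$.

It suffices to consider factors under which $\tau_\ell\sim p_\ell$ and $b_\ell\mid\tau_\ell=t\sim\mathcal N(\beta_{\ell t},1/\bar\omega_t)$. Write
$$m_\ell=\sum_tp_{\ell t}\beta_{\ell t}x_t,\qquad \hat\mu=\mu_0\mathbf 1+\sum_\ell m_\ell,\qquad r=y-\hat\mu .$$
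Up to a constant, the negative evidence lower bound is
$$F=\tfrac12\|r\|^2+\sum_\ell R_\ell,\qquad R_\ell=\mathrm{KL}(p_\ell\|w)+\tfrac12V_\ell,\qquad V_\ell=\sum_tp_{\ell t}\big(\|\beta_{\ell t}x_t-m_\ell\|^2+\omega_0\beta_{\ell t}^2\big).\tag{2.1}$$

Backfitting minimizes $F$ over each factor and over $\mu_0$ in turn. With $A_{\ell t}=\sqrt{\bar\omega_t}\,\beta_{\ell t}$, its fixed points satisfy
$$A_{\ell t}=\langle r+m_\ell,u_t\rangle,\qquad p_{\ell t}\propto w_te^{A_{\ell t}^2/2},\qquad\langle r,\mathbf 1\rangle=0.\tag{2.2}$$
We call a fixed point *near-optimal* if $F\le\inf F+o_P(\log T)$. Every global optimizer is one.

### 2.2 Assumptions

Define
$$H=\frac T{\sqrt L},\qquad h_t=\Big(\frac{\bar\omega_t}{Lw_t}\Big)^{1/2}\quad(t\in\mathcal T).$$

**Assumption 1 (Many Components).** $L\le T$, and $T^{1+\nu}/L\le n_0\le H$ for a fixed $\nu>0$.

Any $L\in[T^{2\nu},T]$ is allowed, with $n_0=H$. Under this assumption $w_t=(1+o(1))/T$ and $h_t=(1+o(1))\sqrt{Tn_t/L}$, uniformly on $\mathcal T$.

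**Assumption 2 (Drifting Baseline).** $g=g'+g''$. The trend $g'$ is deterministic, with increments bounded in absolute value by $\varrho$, where $\varrho^2H^3=o(\log T)$. The walk $g''$ is independent of $z$ and has independent centered Gaussian increments. Their variances are at most $\theta/h_t^2$ for $t\in\mathcal T$ and at most $1/H^2$ otherwise, for a fixed $\theta<1$.

A constant $g$ gives the usual piecewise constant model.

**Assumption 3 (Jumps).** $L^*\ge0$ is fixed and $|\kappa_j|\le C$. The points $1,t_1,\dots,t_{L^*},T+1$ are at least $H\log^2T$ apart. For a fixed $\eta>0$, each jump is of one of two kinds:
$$\textit{strong: }\ \kappa_j^2h_{t_j}\ge(4+\eta)\log(T/h_{t_j}),\qquad\textit{weak: }\ \kappa_j^2h_{t_j}\le(4-\eta)\log(T/h_{t_j}).$$

## 3 Multiple Change-Point Theory

### 3.1 Structure of the Variational Posterior

Extend $z$ to an i.i.d. sequence on $\mathbb Z$. An oracle who knows everything except $t_j$ and uses a flat prior has posterior $p^*_{jt}\propto e^{\Lambda_t}$, where
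$$\Lambda_t=-\kappa_j\sum_{s=t_j}^{t-1}\Big(z_s+\frac{\kappa_j}2\Big)\quad(t\ge t_j),\qquad\Lambda_t=\kappa_j\sum_{s=t}^{t_j-1}\Big(z_s-\frac{\kappa_j}2\Big)\quad(t<t_j).$$

Let $\tilde\mu$ be the Mumford–Shah fit with breaks at the strong jumps. That is, among vectors whose increments vanish off $\mathcal T$, it minimizes
$$\|y-\mu\|^2+\sum_{t\in\mathcal T\setminus\{t_j:\ j\text{ strong}\}}h_t^2(\mu_t-\mu_{t-1})^2.\tag{3.1}$$

**Theorem 1 (Overspecified MICH).** *Under Assumptions 1–3, the components of any near-optimal fixed point can be labeled so that the following hold.*

*(i) Each strong jump $j$ has a component with $\|p_j-p_j^*\|_{\rm TV}\to0$ in probability.*

*(ii) With probability tending to one, all remaining components satisfy $\max_t|p_{\ell t}/w_t-1|\le T^{-c}$.*

*(iii) The fitted mean satisfies*
$$\|\hat\mu-\tilde\mu\|^2=o_P(\sqrt L)+O_P(\varrho^2H^3\sqrt L),\qquad\|\hat\mu-f\|^2=O_P\big((1+\varrho^2H^3)\sqrt L\big).$$

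**Remark 1 (Heuristic for the Threshold).** A nearly uniform component responds linearly to the residual. Together, $L$ of them produce increments close to $h_t^{-2}\sum_{s\ge t}r_s$, which is the normal equation of (3.1). Absorbing a jump into this background costs $\kappa^2h_t/4$. Giving it a component concentrated on $\kappa^{-2}$ indices costs the entropy $\log(T\kappa^2)$. The threshold equates the two.

**Remark 2 (The Cost of Overspecification).** For $L=\lceil T/\log T\rceil$ and $t_j\sim xT$ with $x\in(0,1)$, the threshold is
$$\kappa^2=2\sqrt{\frac{\log T}{(1-x)T}}.$$
A single jump of size $T^{-2/5}$ satisfies the detectability condition of Berlind et al. (2025), yet receives no component.

**Remark 3 (The Benefit).** A Lipschitz trend, $\varrho=C/T$, is admissible once $L\gg(T/\log T)^{2/3}$. At $L\asymp T^{2/3}$ the average squared error is $O_P(T^{-2/3})$, the minimax rate for Lipschitz regression.

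### 3.2 Credible Sets and Detection Rule

Let $\mathcal{CS}(\alpha,p)$ collect indices in decreasing order of $p_t$ until their mass reaches $1-\alpha$.

**Corollary 1 (Coverage).** *In the setting of Theorem 1, fix $\alpha\in(0,1)$. For each strong jump,*
$$|\mathcal{CS}(\alpha,p_j)|=O_P(\kappa_j^{-2}),\qquad\liminf\mathbb P\big(t_j\in\mathcal{CS}(\alpha,p_j)\big)\ge1-\alpha .$$
*If $\kappa_j\to0$, the coverage tends to $1-\alpha$. All other credible sets have size $(1-\alpha+o_P(1))T$. Hence the rule $|\mathcal{CS}|\le H$ reports exactly the strong jumps with probability tending to one.*

### 3.3 Optimality of the Threshold

**Theorem 2 (Detection Boundary).** *Let Assumption 1 hold and fix $\eta\in(0,4)$. There is a baseline satisfying Assumption 2 with the following property. Let $\mathbb P_0$ be the law of $y$ with no jump. Let $\mathbb P_t$ be its law with one jump at $t$, of size given by $\kappa^2h_t=(4-\eta)\log(T/h_t)$. Then every sequence of tests satisfies*
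$$\liminf\Big[\mathbb P_0(\text{reject})+\max_{T/3\le t\le2T/3}\mathbb P_t(\text{accept})\Big]\ge1 .$$

Thus the entropy in the variational objective charges exactly the multiple-testing price of searching for a jump.

### 3.4 Comparison with the Exact Posterior

**Theorem 3 (The Exact Posterior Overfits).** *Let Assumption 1 hold, let $f$ be constant, and give $\mu_0$ a flat prior. With probability tending to one,*
$$\|\mathbb E[\mu\mid y]-f\|^2\ge cL^2/T .$$

The variational error is $O_P(\sqrt L)$, which is of smaller order whenever $L\gg T^{2/3}$. At $L\asymp T$ the exact posterior mean is inconsistent.

### 3.5 Computational Details

Put $v_t=h_t^{-2}$ on $\mathcal T$ and $v_t=0$ elsewhere. Let $G$ be the inverse of the tridiagonal matrix indexed by $\{2,\dots,T\}$ with diagonal entries $2+v_t$ and off-diagonal entries $-1$.

**Algorithm 1.**

1. Compute $Y_t=\sum_sG_{ts}(y_s-y_{s-1})$. Select each $\hat t\in\mathcal T$ at which $Y_t^2/G_{tt}$ exceeds $2\log(T/h_t)$ and is maximal within distance $H\log^{3/2}T$. Put $\hat\kappa=Y_{\hat t}/G_{\hat t\hat t}$.
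2. Give each selected pair one component, with $\beta\equiv\hat\kappa$ and $p$ uniform on the $\lceil\hat\kappa^{-2}\rceil$ indices starting at $\hat t$.
3. Take all other components equal. Minimize $F$ over them and $\mu_0$, subject to $|p_t/w_t-1|\le1/\log T$ and $|A_t|\le1/\log T$.
4. Run backfitting from this point.

Step 1 takes $O(T)$ operations.

**Proposition 1.** *For large $T$, step 3 is a convex program in $(\mu_0,p_t,p_t\beta_t)$. Under Assumptions 1–3, every limit point of step 4 is a near-optimal fixed point.*

## 4 Discussion

Overstating $L$ preserves calibration and buys robustness to drift. It costs power against small jumps, by the exact amount in Theorem 1.

Our results are for mean changes with Gaussian noise of known variance, a fixed number of true jumps, and a prior trimmed at the right end. They do not cover backfitting from an arbitrary start, nor do they bound the number of sweeps. Whether surplus variance components produce a similar smoother remains open.

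# Appendix

## A Proofs of Theorem 1, Corollary 1 and Proposition 1

We expand $F$ around a state in which every component is diffuse. Algorithm 1 gives an upper bound on $\inf F$. A matching lower bound comes from sampling the non-diffuse components and choosing a dual test function for each sample. The slack between the two bounds forces the stated structure.

### A.1 Notation and Definitions

Write $\lambda=\log T$ and $y^\circ=g+z$. Random $O(\cdot)$ and $o(\cdot)$ bounds hold on events of probability tending to one, uniformly in the indices and variational parameters involved. Constants do not depend on the small parameter $\varepsilon$ used below unless indicated.

Assumption 1 gives
$$\log\sqrt L\ge\nu\lambda,\qquad cT^{\nu/2}\le h_t\le(1+o(1))H,\qquad cL^{-1/2}\le h_t/n_t\le CT^{-\nu/2}.$$

Consider sequences $\Phi=(\Phi_1,\dots,\Phi_{T+1})$ with $\Phi_1=\Phi_{T+1}=0$, and put $(\nabla\Phi)_t=\Phi_t-\Phi_{t+1}$. Every vector orthogonal to $\mathbf 1$ is $\nabla$ of its tail sums, and $\langle\nabla\Phi,x_t\rangle=\Phi_t$. Define the *energy*
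$$\mathcal E(\Phi)=\|\nabla\Phi\|^2+\|\Phi\|_v^2,\qquad\|\Phi\|_v^2=\sum_tv_t\Phi_t^2,$$
and let $\mathcal E(\cdot,\cdot)$ be its bilinear form.

The columns $G_t$ of $G$ satisfy $\mathcal E(\Phi,G_t)=\Phi_t$. For $a\in\mathbb R^T$, define $\mathcal Ga$ by $\mathcal E(\Phi,\mathcal Ga)=\langle\nabla\Phi,a\rangle$ for all $\Phi$. Then $\mathcal Gx_t=G_t$, $\mathcal E(\mathcal Ga)\le\|a\|^2$, and
$$a=\nabla\mathcal Ga+\sum_tv_t(\mathcal Ga)_tx_t+\text{constant}.\tag{A.1}$$

**Lemma 1.** *(a) $G_{tt}\le n_t$ for all $t$, and $c\min(t,h_t)\le G_{tt}\le Ch_t$ on $\mathcal T$. If $\min(t,n_t)\ge3H\lambda$, then $G_{tt}=(1+o(1))h_t/2$.*

*(b) There is an increasing sequence $\sigma_t$ such that, with $d(s,t)=|\sigma_s-\sigma_t|$,*
$$G_{st}=\sqrt{G_{ss}G_{tt}}\,e^{-d(s,t)},\qquad2\sinh d(t,t+1)=(G_{tt}G_{t+1,t+1})^{-1/2}.$$
*Consequently $c/h_t\le d(t,t+1)\le C/\min(t,h_t)$ within $\mathcal T$, the $d$-diameter of $\mathcal T$ is $O(\sqrt L)$, and $\sum_{t\in\mathcal T}h_t^{-1}e^{-d(s,t)}\le C$.*

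*Proof.* We have $1/G_{tt}=\min\{\mathcal E(\Phi):\Phi_t=1\}$, so Cauchy–Schwarz gives $G_{tt}\le n_t$. Also $h_s=(1+o(1))h_t$ for $|s-t|\le\lambda h_t$.

On $\lceil h_t\rceil$ indices of $\mathcal T$ adjoining $t$, such a $\Phi$ either stays above $1/2$ or falls below it. Either case costs $c/h_t$. A tent of half-width $\min(t-1,\lfloor h_t\rfloor)$ gives the opposite bound.

For the constant potential $h_t^{-2}$, the minimizer decays geometrically at rate $(1+o(1))/h_t$. Its energy is $(2+o(1))/h_t$ under either free or zero boundary conditions at distance $\lambda h_t$. These two problems bracket ours up to a factor $1+o(1)$, which proves (a).

Since $G^{-1}$ is tridiagonal, $G_{st}=\phi_s\psi_t$ for $s\le t$. Here $\phi,\psi$ are positive solutions of the homogeneous recursion with $\phi_{t+1}\psi_t-\phi_t\psi_{t+1}=1$. Take $\sigma_t=\frac12\log(\phi_t/\psi_t)$. ∎

Thus $G$ is the covariance of a rescaled Ornstein–Uhlenbeck process. For $J\subset\mathcal T$, let $\Pi_JS$ be the $\mathcal E$-projection of $S$ onto $\mathrm{span}\{G_t:t\in J\}$. It is the sequence of least energy that agrees with $S$ on $J$. Put
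$$Z_t=S_t/\sqrt{G_{tt}},\qquad Q(J)=\tfrac12\mathcal E(\Pi_JS),\qquad[S]=\max_{s,t\in\mathcal T}\sqrt{2Q(\{s,t\})}.$$
The seminorm $[S]$ is at most $\mathcal E(S)^{1/2}$. It satisfies $|Z_t|\le[S]$, and $|S_s-S_t|\le\sqrt{|s-t|}\,[S]$ on $\mathcal T\cup\{T+1\}$.

The Markov property gives, for $J=\{s_1<\dots<s_k\}$,
$$2Q(J)=Z_{s_1}^2+\sum_i\zeta(s_i,s_{i+1})^2,\qquad\zeta(s,t)=\frac{Z_t-e^{-d(s,t)}Z_s}{\sqrt{1-e^{-2d(s,t)}}}.\tag{A.2}$$
It also gives, for $t\in\mathcal T$,
$$|(\Pi_JS)_t|\le\sqrt{G_{tt}}\sum_se^{-d(s,t)}|Z_s|,\qquad|S_t-(\Pi_JS)_t|^2\le4G_{tt}\,d(t,J)\,[S]^2,\tag{A.3}$$
where $s$ runs over the at most two neighbors of $t$ in $J$. For the second bound, the squared error equals the conditional variance, at most $2G_{tt}d(t,J)$, times the increase of $2Q$ when $t$ is added to its neighbors.

We use two further consequences. First, the spans of the $G_t$ on opposite sides of a gap of length $d$ have $\mathcal E$-correlation at most $e^{-d}$. Second, testing against unit-energy elements of $\mathrm{span}(G_s,G_t)$ and using (A.3) and Lemma 1,
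$$|a_t|\le h_t^{-3/2}\text{ on }\mathcal T\quad\Longrightarrow\quad\Big[\sum_{t\in\mathcal T}a_tG_t\Big]\le C.\tag{A.4}$$

Define
$$\mathrm{pen}(b)=\log\big(1+T\min(b^2,1)\big),\qquad E_j=\tfrac12\kappa_j^2G_{t_jt_j},\qquad F^*=\sum_{j\text{ strong}}\mathrm{pen}(\kappa_j)+\sum_{j\text{ weak}}E_j .$$
By Lemma 1, $E_j=(1+o(1))\kappa_j^2h_{t_j}/4$. For strong jumps, $\mathrm{pen}(\kappa_j)\le\log(T/h_{t_j})+\log(CE_j)$. Hence Assumption 3 yields
$$\min(E_j,2\lambda)\ge\mathrm{pen}(\kappa_j)+c\lambda\quad\text{(strong)},\qquad\log(T/h_{t_j})\ge E_j+c\lambda\quad\text{(weak)}.\tag{A.5}$$

Say that $(b,t)$ *matches* the strong jump $j$ if $\mathcal E(\kappa_jG_{t_j}-bG_t)\le\sqrt\varepsilon\lambda$. With $d=d(t,t_j)$, this energy equals
$$\big(b\sqrt{G_{tt}}-\kappa_j\sqrt{G_{t_jt_j}}\,e^{-d}\big)^2+2E_j(1-e^{-2d}).$$
Since $E_j\ge c\lambda$, for small $\varepsilon$ a match implies
$$|t-t_j|\le C\sqrt\varepsilon\,\lambda/\kappa_j^2,\qquad|b/\kappa_j-1|\le C\varepsilon^{1/4}.\tag{A.6}$$

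### A.2 Event Bounds

Fix a bounded number of deterministic indices, called *anchors*, that include the $t_j$. Let $\mathcal N$ be the set of indices within $d$-distance $\lambda^2$ of the index $2$ or of some $t_j$.

A *star* $I\subset\mathcal T$ consists of a center and at most one index on each side, each within $d$-distance $\lambda$ of the center. Let $\mathrm{gap}(I)$ be the minimum of $1$ and these distances.

**Lemma 2.** *The following hold for every $S$ with $[S-\mathcal Gy^\circ]=o(\sqrt\lambda)$.*

*(E1) $[S]\le C\sqrt\lambda$.*

*(E2) Every star has $Q(I)\le\log(\sqrt L/\mathrm{gap}(I))+o(\lambda)$. If its center is in $\mathcal N$, then $Q(I)\le\log(1/\mathrm{gap}(I))+o(\lambda)$. If its center is an anchor, then $Q(I)=o(\lambda)$.*

*(E3) $\frac12Z_t^2\le(1-c)\log\sqrt L$ on $\mathcal T$.*

*(E4) With $Z_t^*=\max_{s\in\mathcal T}e^{-d(s,t)}|Z_s|$, we have $\sum_{t\in\mathcal T}(Z_t^*)^2/h_t=o(\lambda\sqrt L)$.*

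*Proof.* Write $\mathcal Gy^\circ=W+W'+\mathcal Gg'$. Here $W$ comes from $z$ and the increments of $g''$ on $\mathcal T$, and $W'$ from its remaining increments. Using $G_{tt}\le n_0\le H$ off $\mathcal T$, together with (A.4) and Cauchy–Schwarz,
$$\mathbb E\,\mathcal E(W')\le1,\qquad[\mathcal Gg']\le C\varrho H^{3/2}=o(\sqrt\lambda),\qquad\mathcal E(\mathcal Gg')\le C\varrho^2H^3\sqrt L.\tag{A.7}$$
All four claims survive perturbations of seminorm $o(\sqrt\lambda)$, so we may take $S=W$. This process is centered Gaussian, and
$$\mathrm{Var}\,\mathcal E(\Phi,W)\le\mathcal E(\Phi)-(1-\theta)\|\Phi\|_v^2.\tag{A.8}$$
So $2Q(J)$ is stochastically smaller than $\chi^2_{|J|}$. A union bound over pairs gives (E1).

For each dyadic $u\in[c/H,1]$, cut the $\sigma$-axis into cells of length $u/\lambda^4$ and choose one index in each nonempty cell. Round each outer point of a star at the level $u$ comparable to the minimum of $1$ and its distance from the center. Round the center at the level of $\mathrm{gap}(I)$, unless it is an anchor.

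By (E1), $|Z_s-Z_t|\le C\sqrt{\lambda\,d(s,t)}$. Rounding therefore moves each $Z$ and $\zeta$ in (A.2) by $O(\lambda^{-3/2})$, and moves $Q$ by $o(1)$. When $\mathrm{gap}(I)\asymp u$, the number of rounded stars is at most $\lambda^C\sqrt L/u$, $\lambda^C/u$ and $\lambda^C$ in the three cases. The bound $\mathbb P(\chi_3^2>2x)\le C(1+x)e^{-x}$ gives (E2).

On $\mathcal N$, (E3) follows from (E2). Off $\mathcal N$, the rounded index satisfies $t\ge3H$. Summing over $s\in[t-h_t,t]$ gives $\|G_t\|_v^2\ge cG_{tt}$, so $\mathrm{Var}\,Z_t\le1-c$ by (A.8). A union bound over $\lambda^C\sqrt L$ indices gives (E3).

On (E1), $Z_t^*$ is at most $o(1)$ plus a maximum of $|Z_s|$ over $\lambda^C$ deterministic indices. That maximum has second moment $O(\log\lambda)$. Since $\sum_th_t^{-1}\le C\sqrt L$, Markov's inequality gives (E4). ∎

### A.3 The Diffuse Reference State

Let $K_p=\sum_tp_tu_tu_t^\top$. For independent $\tau,\tau'\sim p$,
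$$\|K_p\|^2\le\mathrm{tr}\,K_p^2=\mathbb E\langle u_\tau,u_{\tau'}\rangle^2\le1-\mathbb E|\tau-\tau'|/T .$$
The entropy of $p$ equals $\lambda-\mathrm{KL}(p\|w)+o(1)$, and it is at most $\log\big(C(1+\mathbb E|\tau-\tau'|)\big)$. Therefore
$$1-\|K_p\|\ge ce^{-\mathrm{KL}(p\|w)}\qquad\text{whenever }\mathrm{KL}(p\|w)\le\lambda/2.\tag{A.9}$$

**Lemma 3 (Linear Response).** *Let $N=(1+o(1))L$, and let $p_{\ell t}=(1+o(1))w_t$ uniformly in $\ell\le N$ and $t$. Suppose $Y=\mathcal Gy'$ satisfies $[Y]=O(\sqrt\lambda)$ and $\|Y\|_v^2=o(\lambda\sqrt L)$. Then the system*
$$r=y'-\mu_0\mathbf 1-\sum_{\ell\le N}m_\ell,\qquad r\perp\mathbf 1,\qquad m_\ell=K_{p_\ell}(r+m_\ell)$$
*has a unique solution, continuous in the $p_\ell$. With $r=\nabla S$,*
$$[S-Y]=o(\sqrt\lambda),\qquad|\langle r+m_\ell,u_t\rangle|\le C\sqrt{\lambda h_t/n_t},$$
$$\mathcal E(S-Y)^{1/2}\le o(\|Y\|_v)+C\sqrt L\,\|K_w\nabla Y\|.\tag{A.10}$$

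*Proof.* Write $K_\ell=K_{p_\ell}$ and $v_t'=\sum_\ell p_{\ell t}/\bar\omega_t=(1+o(1))v_t$. Since $m_\ell=K_\ell(I-K_\ell)^{-1}r$, the system says that $\mathcal E'(\Phi,S)=\mathcal E(\Phi,Y)$ for all $\Phi$, where
$$\mathcal E'(\Phi,S)=\langle\nabla\Phi,\nabla S\rangle+\sum_tv_t'\Phi_tS_t+\sum_\ell\big\langle K_\ell\nabla\Phi,(I-K_\ell)^{-1}K_\ell\nabla S\big\rangle .$$
We have $\mathcal E'\ge(1-o(1))\mathcal E$, which gives existence, uniqueness and continuity.

By Cauchy–Schwarz, $\sqrt L\|K_w\nabla\Phi\|\le\|\Phi\|_v$ and $\sqrt L\|(K_\ell-K_w)\nabla\Phi\|=o(\|\Phi\|_v)$. Take $\Phi=S-Y$ in $\mathcal E'(\Phi,S-Y)=(\mathcal E-\mathcal E')(\Phi,Y)$ and use (A.9) to obtain (A.10). In particular $\|S\|_v\le C\|Y\|_v$, so $\|m_\ell\|^2=o(\lambda/\sqrt L)$.

The system also gives $Y-S=\sum_ta_tG_t$ with
$$a_t=(v_t'-v_t)S_t+\sum_\ell p_{\ell t}\langle m_\ell,x_t\rangle/\bar\omega_t .$$
Because $n_t/\sqrt L\le Ch_t$, we have $|a_t|\le h_t^{-3/2}\,o([S]+\sqrt\lambda)$. By (A.4), $[S-Y]=o([S]+\sqrt\lambda)$. The first two claims follow. ∎

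Apply Lemma 3 with $y'=y^\circ$, $N=L$ and all $p_\ell=p$. The map $p\mapsto p'$, with $p'_t\propto w_t\exp(\langle r+m,u_t\rangle^2/2)$, sends $\{p:|p_t/w_t-1|\le1/\lambda\}$ continuously into itself. By Brouwer's theorem, (2.2) has a solution for the data $y^\circ$ with $L$ equal components.

Mark its quantities by $\circ$. Then $|A_t^\circ|\le T^{-\nu/5}$, and its tail sums $S^\circ$ satisfy (E1)–(E4). From now on $Z$ and $Q$ refer to $S^\circ$.

For any variational distribution fitted to $y$, put $e=r-r^\circ$ and $\delta_\ell=m_\ell-m^\circ$. Expanding the square in (2.1) gives
$$F-F^\circ=\sum_j\kappa_jS^\circ_{t_j}+\tfrac12\|e\|^2+\sum_\ell B_\ell,\qquad B_\ell=R_\ell-R^\circ-\langle r^\circ,\delta_\ell\rangle.\tag{A.11}$$
Using (2.2) for the reference state, and dropping the label $\ell$,
$$B=D-\tfrac12\|\delta\|^2,\qquad D=\mathrm{KL}(p\|p^\circ)+\tfrac12\sum_tp_t(A_t-A_t^\circ)^2.\tag{A.12}$$
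Since $R^\circ$ and $\langle r^\circ,m^\circ\rangle$ are $o(1)$, we also have
$$B=\mathrm{KL}(p\|w)+\tfrac12V-\sum_tp_t\beta_tS_t^\circ+o(1).\tag{A.13}$$

### A.4 Upper Bound on the Objective

**Lemma 4.** *After step 3 of Algorithm 1, $F\le F^\circ+F^*+o(\lambda)$.*

*Proof.* Step 1 scans $Y=\mathcal Gy^\circ+\sum_j\kappa_jG_{t_j}$. By (E3), nothing is selected at $d$-distance above $\lambda$ from all the $t_j$. Within that distance the standardized noise is $o(\sqrt\lambda)$ by (E2). So nothing is selected near a weak jump, and exactly one pair is selected near each strong jump.

For that pair, $\hat\kappa_jG_{\hat t_j}$ approximates $Y$ in energy at least as well as $\kappa_jG_{t_j}$ does. Hence $\Xi_j=\kappa_jG_{t_j}-\hat\kappa_jG_{\hat t_j}$ satisfies
$$\mathcal E(\Xi_j)\le2\,|\mathcal E(\Xi_j,Y-\kappa_jG_{t_j})|.$$
The anchor case of (E2) gives $\mathcal E(\Xi_j)=o(\lambda)$. By (A.6), $\hat\kappa_j/\kappa_j\to1$.

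The components of step 2 have $V=O(1)$ and $\|m_j-\hat\kappa_jx_{\hat t_j}\|\le1$. By (A.13) and (E1),
$$B_j\le\mathrm{pen}(\kappa_j)-\hat\kappa_jS^\circ_{\hat t_j}+O(\sqrt\lambda).$$

Put $\Psi=\sum_{\rm strong}\Xi_j+\sum_{\rm weak}\kappa_jG_{t_j}$. Then $\frac12\mathcal E(\Psi)=\sum_{\rm weak}E_j+o(\lambda)$, and $\mathcal E(S^\circ,\Psi)=o(\lambda)$ by (E2).

Give each of the other $N$ components $p=p^\circ$ and $A_t=A_t^\circ+v_t\Psi_t\sqrt{\bar\omega_t}/(Np_t^\circ)$. This is feasible in step 3. By (A.12), their $B$'s sum to at most $(\frac12+o(1))\|\Psi\|_v^2$. By (A.1), a suitable intercept gives $\|e-\nabla\Psi\|=O(1)$. Substitute these bounds into (A.11). ∎

### A.5 Lower Bound on the Objective

Fix a small $\varepsilon\le1/20$. Call $\Phi$ *admissible* if $|\Phi_t|\le C\sqrt{\lambda h_t}$ on $\mathcal T$, and put
$$\Theta(\Phi)=T^{-1}\Big(\sum_{t\in\mathcal T}|\Phi_t|/h_t\Big)^2 .$$

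**Lemma 5 (Diffuse Components).** *Fix $M$. If $\mathrm{KL}(p\|w)\le M$, then $B\ge c_MD$, and for every admissible $\Phi$,*
$$(1-\varepsilon)B-\langle\nabla\Phi,\delta\rangle\ge-\frac1L\Big[\frac{1+3\varepsilon}2\|\Phi\|_v^2+C\Theta(\Phi)\Big].$$

*Proof.* Put $a_t=\sqrt{p_t}(A_t-A_t^\circ)$ and $\varphi_t=\Phi_t/\sqrt{\bar\omega_t}$. Then $\|a\|^2\le2D$, $|\varphi_t|\le T^{-\nu/5}$, and
$$\delta=\sum_t\sqrt{p_t}\,a_tu_t+\sum_t(p_t-p_t^\circ)A_t^\circ u_t .$$
The first sum has squared norm at most $\|K_p\|\|a\|^2$. The second has norm $o(\sqrt D)$ by Pinsker's inequality. So (A.9) and (A.12) give $B\ge c_MD$.

If $D\ge1/\lambda$, then $|\langle\nabla\Phi,\delta\rangle|\le CT^{-\nu/5}\sqrt D=o(D)$, and the claim follows.

Otherwise $\sum_t(\sqrt{p_t}-\sqrt{p_t^\circ})^2\le D=o(1)$. Put $\delta_0=\sum_t\sqrt{p_t^\circ}\,a_tu_t$. Cauchy–Schwarz and the bound $|p-p^\circ|\le(\sqrt p-\sqrt{p^\circ})^2+2\sqrt{p^\circ}\,|\sqrt p-\sqrt{p^\circ}|$ give
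$$\|\delta-\delta_0\|=o(\sqrt D),\qquad\langle\nabla\Phi,\delta-\delta_0\rangle=o\Big(D+\sum_tp_t^\circ\varphi_t^2\Big).$$
The $o(D)$ errors are absorbed by $\varepsilon B$. Up to $o(\sum_tp_t^\circ\varphi_t^2)$, the left side of the claim is therefore at least
$$\frac{1-2\varepsilon}2\big(\|a\|^2-\|\delta_0\|^2\big)-\langle\nabla\Phi,\delta_0\rangle\ge-\frac{\langle\nabla\Phi,K_{p^\circ}(I-K_{p^\circ})^{-1}\nabla\Phi\rangle}{2(1-2\varepsilon)},$$
where we minimized over $a$. By (A.9) the numerator is at most $\sum_tp_t^\circ\varphi_t^2+C(\sum_tp_t^\circ|\varphi_t|)^2$. This is at most $[(1+o(1))\|\Phi\|_v^2+C\Theta(\Phi)]/L$. ∎

**Lemma 6 (Entropy Pays for Jumps).** *Every component satisfies*
$$(1-\varepsilon)\sum_tp_t\,\mathrm{pen}(\beta_t)\le\mathrm{KL}(p\|w)+\varepsilon V+C_\varepsilon .$$

*Proof.* Let $s$ minimize $\|\beta_tx_t-m\|$ over $t$, and put $k_t=\min(n_t,|t-s|)$. Projecting $x_t$ onto $x_s$ gives
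$$4\|\beta_tx_t-m\|^2\ge\|\beta_tx_t-\beta_sx_s\|^2\ge\beta_t^2\,\frac{n_t|t-s|}{\max(n_t,n_s)}\ge\frac{\beta_t^2k_t}2.\tag{A.14}$$
Hence
$$\sum_tw_te^{(1-\varepsilon)\mathrm{pen}(\beta_t)-\varepsilon\|\beta_tx_t-m\|^2}\le C_\varepsilon\sum_tw_t\Big(\frac T{1+k_t}\Big)^{1-\varepsilon}\le C_\varepsilon .$$
Now apply the inequality $\sum_tp_t\phi_t\le\mathrm{KL}(p\|w)+\log\sum_tw_te^{\phi_t}$. ∎

Let $M=(C_\varepsilon+2)/\varepsilon$, with $C_\varepsilon$ from the statement of Lemma 6. Let $\mathcal C$ be the set of labels with $\mathrm{KL}(p_\ell\|w)>M$, and let $\mathcal D$ be the rest.

For $\ell\in\mathcal C$, draw $\tau_\ell\sim p_\ell$ independently and, from here on, write $b_\ell=\beta_{\ell\tau_\ell}$. Let $\mathbb E_q,\mathbb P_q$ refer to this draw. By Lemma 6,
$$X_\ell:=\mathrm{KL}(p_\ell\|w)+\varepsilon V_\ell-(1-2\varepsilon)\,\mathbb E_q\,\mathrm{pen}(b_\ell)-1\ \ge\ 1 .$$

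Put $\tilde e=e-\sum_{\mathcal C}(b_\ell x_{\tau_\ell}-m_\ell)$, so that $\mathbb E_q\|\tilde e\|^2\le\|e\|^2+\sum_{\mathcal C}V_\ell$. For any admissible $\Phi$, which may depend on the draw,
$$\frac{1-4\varepsilon}2\|\tilde e\|^2\ge\langle\nabla\Phi,\tilde e\rangle-\frac{1+5\varepsilon}2\|\nabla\Phi\|^2,$$
$$\langle\nabla\Phi,\tilde e\rangle=\sum_j\kappa_j\Phi_{t_j}-\sum_{\mathcal C}\big(b_\ell\Phi_{\tau_\ell}+o(1)\big)-\sum_{\mathcal D}\langle\nabla\Phi,\delta_\ell\rangle .$$
Insert these into (A.11), using (A.13) on $\mathcal C$ and Lemma 5 on $\mathcal D$. The result is
$$F-F^\circ\ge\varepsilon\Big(\|e\|^2+\sum_{\mathcal C}V_\ell+\sum_{\mathcal D}B_\ell\Big)+\sum_{\mathcal C}X_\ell+\mathbb E_q\Gamma,\tag{A.15}$$
where
$$\Gamma=\sum_j\kappa_j(S^\circ+\Phi)_{t_j}-\sum_{\mathcal C}b_\ell(S^\circ+\Phi)_{\tau_\ell}-\frac{1+5\varepsilon}2\mathcal E(\Phi)-C\Theta(\Phi)+\sum_{\mathcal C}\Big[(1-2\varepsilon)\mathrm{pen}(b_\ell)+\frac12\Big].$$

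Call a draw *good* if each strong jump can be assigned a matching $(b_\ell,\tau_\ell)$ so that the penalties of all remaining $b_\ell$ sum to at most $\sqrt\varepsilon\lambda$.

**Lemma 7 (Test Function).** *For every draw there is an admissible $\Phi$ with*
$$\Gamma\ge F^*-C\varepsilon\lambda+c\sqrt\varepsilon\,\lambda\,\mathbb 1\{\text{the draw is not good}\}.$$

*Proof.* **Step 1: thinning.** Call a drawn jump $(b,\tau)$ *big* if $b^2G_{\tau\tau}\ge1$. Then $\mathrm{pen}(b)\ge\log\sqrt L-O(1)\ge c\lambda$.

For any other jump and any admissible $\Phi$,
$$|b(S^\circ+\Phi)_\tau|\le C|b|\sqrt{\lambda h_\tau}.$$
Every $\Phi$ constructed below satisfies the stronger bound $|\Phi_t|\le C\sqrt{\lambda G_{tt}}$, so $h_\tau$ may be replaced here by $G_{\tau\tau}$. The resulting bound is $o(1)$ if $|b|\sqrt{G_{\tau\tau}}\le1/\lambda$. Otherwise it is $O(\sqrt\lambda)$, while $\mathrm{pen}(b)\ge c\lambda$. So a jump that is not big contributes at least $\mathrm{pen}(b)/2$ to $\Gamma$.

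Give a big jump the radius $1/(b^2G_{\tau\tau})\le1$. Process the big jumps in order of increasing radius, and *keep* one unless a previously kept jump lies within its radius in the distance $d$. Kept jumps are then farther apart than either radius, and distinct indices are at least $c/H$ apart. Since $\sqrt L\,H=T$, any star $I$ of kept locations centered at the jump $(b,\tau)$ satisfies
$$\log\big(\sqrt L/\mathrm{gap}(I)\big)\le\mathrm{pen}(b)+O(1).\tag{A.16}$$

Choose anchors $t_j^-<t_j<t_j^+$ with $d(t_j,t_j^\pm)=\log(1/\varepsilon)+o(1)$. Call $j$ *covered* if $[t_j^-,t_j^+]$ contains a big jump with $|b|\ge\varepsilon|\kappa_j|$. In that case there is a kept jump, of no larger radius, within $d$-distance 1 of it. Choose one and call it the *representative* of $j$. Its penalty is at least
$$\max\{\mathrm{pen}(\kappa_j),\log(T/h_{t_j})\}-O_\varepsilon(1).\tag{A.17}$$
Let $P$ be the total penalty of all drawn jumps other than representatives, and $P_{\rm big}$ the part due to big jumps. Let $J$ consist of the kept locations and the anchors $t_j,t_j^\pm$.

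**Step 2: the noise recovers only a fraction of the penalty.** We claim that
$$Q(J)\le(1-c)P_{\rm big}+o(\lambda).\tag{A.18}$$

Join consecutive points of $J$ whose distance is at most $\lambda$. Delete the anchors, and in the remaining graph choose a maximal independent set $U$ containing the remaining representatives. This is possible because representatives are at least $c\lambda^2$ apart. Call the other vertices of that graph *charged*.

Assign to each anchor the star formed with its neighbors in the full graph. Assign to each charged point the star formed with its neighbors in the reduced graph. Every edge lies in one of these stars. The first point of any connected component with an edge is the leftmost point of one of them. Across a gap longer than $\lambda$, $\zeta(s,t)^2=Z_t^2+o(1)$. So (A.2) gives
$$Q(J)\le\sum_{\text{stars}}Q(I)+\sum_{t\in U\text{ isolated}}\tfrac12Z_t^2+o(|J|).$$

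By (E2), (E3) and (A.16), the contributions are as follows.

- Anchors and representatives contribute $o(\lambda)$.
- Any other point of $U$ contributes at most its penalty minus $c\lambda$.
- A charged neighbor of a representative lies in $\mathcal N$, so it too contributes at most its penalty minus $c\lambda$.
- Any other charged point contributes at most its penalty plus $o(\lambda)$.

By maximality of $U$, each point of the last kind is adjacent to one of the second kind. So the last kind is at most twice as numerous as the second. As penalties are at most $\log(1+T)$, (A.18) follows.

**Step 3: uncovered jumps.** For an uncovered $j$, let $G^{(j)}$ represent evaluation at $t_j$ among sequences that vanish outside $(t_j^-,t_j^+)$. It lies in the span of $G_{t_j^-},G_{t_j},G_{t_j^+}$, and by the maximum principle $|G^{(j)}|$ is largest at $t_j$. With $d^\pm=d(t_j,t_j^\pm)$,
$$E_j':=\tfrac12\kappa_j^2G^{(j)}_{t_j}=\frac{2E_j}{\coth d^-+\coth d^+}\ge(1-\varepsilon)E_j .$$
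Put $\Psi_j=\min(1,2\lambda/E_j')\,\kappa_jG^{(j)}$. Then $\mathcal E(\Psi_j)\le\kappa_j(\Psi_j)_{t_j}\le4\lambda$, and
$$\kappa_j(\Psi_j)_{t_j}-\frac{1+5\varepsilon}2\mathcal E(\Psi_j)\ge\min(E_j,2\lambda)-C\varepsilon\lambda .$$
A big jump in the support of $\Psi_j$ has $|b|<\varepsilon|\kappa_j|$. Hence $|b(\Psi_j)_\tau|\le4\varepsilon\lambda\le C\varepsilon\,\mathrm{pen}(b)$.

**Step 4: assembling.** Take
$$\Phi=-\Pi_JS^\circ+\sum_{j\text{ uncovered}}\Psi_j .$$
By (A.3) and (E1), $|\Phi_t|\le C\sqrt{\lambda G_{tt}}$. The sequence $S^\circ-\Pi_JS^\circ$ vanishes at each $t_j$. Every big jump lies within its radius of $J$, so (A.3) gives $|b(S^\circ-\Pi_JS^\circ)_\tau|\le C\sqrt\lambda$. The cross terms $\mathcal E(\Psi_j,\Pi_JS^\circ)=\mathcal E(\Psi_j,S^\circ)$ are $o(\lambda)$ by (E2).

To bound $\Theta$, we estimate the same sum in two ways. By (A.3), (E1) and (E4),
$$\sum_t\frac{|(\Pi_JS^\circ)_t|}{h_t}\le C|J|\sqrt{H\lambda},\qquad\sum_t\frac{|(\Pi_JS^\circ)_t|}{h_t}\le\sqrt T\,\|\Pi_JS^\circ\|_v=o\big((T\lambda\sqrt L)^{1/2}\big).$$
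Multiplying them gives $\Theta(\Pi_JS^\circ)=o(|J|\lambda)$. Also $\Theta(\Psi_j)\le CH\lambda/T=o(1)$.

For small $\varepsilon$, these bounds together with (A.17) and (A.18) give
$$\Gamma\ge\sum_{j\text{ covered}}\max\{\mathrm{pen}(\kappa_j),\log(T/h_{t_j})\}+\sum_{j\text{ uncovered}}\min(E_j,2\lambda)+cP-C\varepsilon\lambda .$$
By (A.5) this is at least $F^*-C\varepsilon\lambda$. It exceeds that value by $c\sqrt\varepsilon\lambda$ if $P>\sqrt\varepsilon\lambda$, or if the covered jumps are not exactly the strong ones.

**Step 5: a representative that does not match.** In the remaining case all big jumps are representatives, so $Q(J)=o(\lambda)$. For each strong $j$ with representative $(b,\tau)$, put $\Xi_j=\kappa_jG_{t_j}-bG_\tau$. Let $\Xi$ be the one of largest energy. If the draw is not good, then $\mathcal E(\Xi)>\sqrt\varepsilon\lambda$.

Add $\min(1,\lambda/\mathcal E(\Xi))\,\Xi$ to $\Phi$. This term has energy at most $\min(\mathcal E(\Xi),\lambda)$, so the pointwise bound on $\Phi$ and the bound on $\Theta$ persist. It gains exactly $\min(\mathcal E(\Xi),\lambda)$ from its own jump and representative.

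Its interactions with the other $\Xi_j$, the weak jumps and their $\Psi_j$ are $o(1)$, because the correlations are at most $e^{-c\lambda^2}$. Its cross term with $\Pi_JS^\circ$ is $o(\lambda)$. So the lower bound on $\Gamma$ rises by at least $\sqrt\varepsilon\lambda/3$. ∎

### A.6 Proof of Proposition 1

Put $a_t=p_t\beta_t$. The second differential of $R$ in $(p,a)$ is
$$\sum_t\frac{(dp_t)^2+(\sqrt{\bar\omega_t}\,da_t-A_t\,dp_t)^2}{p_t}-\Big\|\sum_tda_t\,x_t\Big\|^2 .$$
On the feasible polytope it is at least $(1-o(1)-\|K_p\|)\sum_t\bar\omega_t(da_t)^2/p_t$, which is nonnegative by (A.9). Since $r$ is affine in $(\mu_0,a)$, step 3 is convex.

As $\varepsilon$ is arbitrary, (A.15) and Lemmas 4 and 7 give
$$\inf F=F^\circ+F^*+o(\lambda),$$
and the initialization attains this value up to $o(\lambda)$.

Each factor update lowers $F$ by the KL divergence from the old factor to the new one. Each intercept update lowers it by $T/2$ times the squared change. These decrements are summable. Since $\omega_0>0$, the iterates stay in a compact set on which the updates are continuous. So every limit point is a fixed point, and its objective is no larger than the initial one. ∎

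### A.7 Proof of Theorem 1

At a near-optimal point, (A.15) and Lemmas 4 and 7 give, for each small fixed $\varepsilon$,
$$\|e\|^2+\sum_{\mathcal C}V_\ell+\sum_{\mathcal D}B_\ell\le C\lambda,\qquad|\mathcal C|\le\sum_{\mathcal C}X_\ell\le C\varepsilon\lambda,\qquad\mathbb P_q(\text{not good})\le C\sqrt\varepsilon.\tag{A.19}$$

**Step 1: one component per strong jump.** The events that $\ell$ matches $j$ are independent across $\ell$. Exactly one of them occurs with probability at least $1-\gamma$, where $\gamma=C\sqrt\varepsilon<1/10$. Let $a_\ell$ be the probability that only $\ell$ matches. Independence gives $a(I)a(I^c)\le\gamma$ for every set $I$ of labels.

If all $a_\ell\le1/2$, some $I$ has $a(I)\in[1/4,1/2]$, which is a contradiction. So one $a_\ell$ exceeds $1/2$, and then it is at least $1-3\gamma$. Label that component $j$. By (A.6), different jumps get different components. Call all other components *surplus*.

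A surplus component in $\mathcal C$ has $\mathbb E_q\mathrm{pen}(b_\ell)\le C\sqrt\varepsilon\lambda$. By (A.19) and the definition of $X_\ell$, every surplus component has $\mathrm{KL}(p_\ell\|w)\le\nu\lambda/10$ once $\varepsilon$ is small.

**Step 2: proof of (ii).** Keep such an $\varepsilon$ fixed. By (A.19) and Lemma 5, some $\ell\in\mathcal D$ has $D_\ell=O(\lambda/L)$. The logarithm of its normalizing constant in (2.2) is
$$\tfrac12\sum_tp_{\ell t}A_{\ell t}^2-\mathrm{KL}(p_\ell\|w)\le o(1),$$
so $p_{\ell t}\ge w_t/2$ for all $t$.

Also $A_{\ell t}-A_t^\circ=\langle e+\delta_\ell,u_t\rangle$ and $\|\delta_\ell\|^2\le2D_\ell$. Writing $r=\nabla S$, we obtain
$$\|S-S^\circ\|_v^2=L\sum_tw_t\langle e,u_t\rangle^2=O(\lambda).$$
With $\|e\|^2=O(\lambda)$ this gives $[S]=O(\sqrt\lambda)$. Hence $|\langle r,u_t\rangle|\le T^{-\nu/5}$ on $\mathcal T$.

For any surplus component, multiply the first equation of (2.2) by $p_tA_t$ and sum. With $\|A\|_p^2=\sum_tp_tA_t^2$,
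$$\|A\|_p^2\le T^{-\nu/5}\|A\|_p+\|K_p\|\,\|A\|_p^2 .$$
By (A.9), $\|m\|\le\|A\|_p\le CT^{-\nu/10}$. Then (2.2) gives $\max_t|A_t|\le CT^{-\nu/10}$, which proves (ii).

The labels from Step 1 are now identified as the only non-uniform components, so they do not depend on $\varepsilon$.

**Step 3: localization.** Fix a strong $j$. Write $\kappa=\kappa_j$ and $h=h_{t_j}$, and drop the label from $p,\beta,m$. Recall that $\kappa^2h\ge c\lambda$. Since $\varepsilon$ is arbitrary, (A.6) shows that $p$ puts mass $1-o(1)$ within distance $o(h)$ of $t_j$.

Since $V_j\le C\lambda$, the energy $\mathcal E(\kappa G_{t_j}-b_jG_{\tau_j})$ has $\mathbb E_q$-mean $O(\lambda)$. It exceeds $\sqrt\varepsilon\lambda$ with probability at most $C\sqrt\varepsilon$. Jensen's inequality and Cauchy–Schwarz, followed by $\varepsilon\downarrow0$, give
$$\mathcal E\big(\mathcal G(\kappa x_{t_j}-m)\big)=o(\lambda).\tag{A.20}$$

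Choose a matching pair $(b,s)$ with $\|bx_s-m\|^2\le C\lambda$. Write the partial residual as $\xi=r+m=bx_s+\rho$. The sum of $\rho$ over an interval of length $k$ with endpoints in $\mathcal T\cup\{T+1\}$ is $O(\sqrt{k\lambda})$. So $|\langle\rho,\phi\rangle|\le C\sqrt\lambda\,\|\phi\|$ for every $\phi=bx_s-\beta x_t$.

Up to a constant, $\log(p_t/w_t)$ equals $-\frac12\min_\beta(\|\xi-\beta x_t\|^2+\omega_0\beta^2)$. The projection bound in (A.14) therefore gives
$$\log(p_t/p_s)\le C\lambda-cb^2\min(n_s,|t-s|).$$
Thus $p$ has mass at most $T^{-9}$ outside $|t-t_j|\le Ch$. Moreover, $\beta_t=\langle\xi,x_t\rangle/\bar\omega_t$ is bounded everywhere and equals $(1+o(1))b$ inside that range. Letting $\varepsilon\downarrow0$, it equals $(1+o(1))\kappa$ there.

**Step 4: the local level.** Apply Lemma 3 to the surplus components, with $y'=y-\sum_{\rm strong}m_j$. Its hypotheses hold by (E1), (E4) and (A.20). It gives
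$$\Big[S-\mathcal Gy^\circ-\sum_{\rm weak}\kappa_iG_{t_i}\Big]=o(\sqrt\lambda).\tag{A.21}$$
It also bounds the increment at $t$ of the summed surplus means by $C\sqrt\lambda\,h_t^{-3/2}$.

Write $\xi_s=\kappa\mathbb 1\{s\ge t_j\}+z_s+a_s$, and fix a small $\gamma>0$. On $|s-t_j|\le\gamma h$, the surplus means oscillate by at most $C\gamma\sqrt{\lambda/h}\le C\gamma|\kappa|$. The baseline oscillates by $O(\varrho h)+O_P(h^{-1/2})=o_P(|\kappa|)$. The other labeled components are constant there up to $O(T^{-9})$. So $a_s$ oscillates by at most $(C\gamma+o(1))|\kappa|$.

Now average over $[t_j-\gamma h,\,t_j-\gamma h/2)$, treating its endpoints as anchors. By (A.21) and (E2), the average of $r$ is $o(\sqrt{\lambda/h})=o(|\kappa|)$. The same holds for $z$, and for $m$ by Step 3. It therefore holds for $a=r+m-z$.

Since $\gamma$ is arbitrary, $a_s=o(|\kappa|)$ uniformly on any window of radius $o(h)$ around $t_j$.

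**Step 5: proof of (i).** Let $\beta=\beta_{t_j}=(1+o(1))\kappa$. For $t>t_j$, completing the square in (2.2) gives
$$\log\frac{p_t/w_t}{p_{t_j}/w_{t_j}}=-\beta\sum_{s=t_j}^{t-1}\Big(\xi_s-\frac\beta2\Big)+\frac1{2\bar\omega_t}\Big(\sum_{s=t_j}^{t-1}(\xi_s-\beta)\Big)^2 .$$
For $t<t_j$ the sums run over $t\le s<t_j$, and the first changes sign.

Put $k=\kappa^2|t-t_j|$. The process $\Lambda_t+k/2$ is a two-sided Brownian motion sampled at the times $k$. Hence
$$|\Lambda_t+k/2|\le O_P(1)(1+k)^{3/4}\quad\text{for all }t.\tag{A.22}$$
By Step 4 and $h/n_{t_j}\to0$, uniformly on windows of radius $o(h)$,
$$\log(p_t/p_{t_j})=\Lambda_t+o_P(1)(1+k).\tag{A.23}$$

By (A.22), $\kappa^2\sum_te^{\Lambda_t+k/4}=O_P(1)$, and $\kappa^2\sum_te^{\Lambda_t}$ is bounded away from zero in probability. Both $p$ and $p_j^*$ have mass $1-o_P(1)$ on a suitable such window. Summing (A.23) gives $\|p-p_j^*\|_{\rm TV}=o_P(1)$.

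**Step 6: proof of (iii).** Let $Y=\mathcal Gy'$ be as in Step 4. The tail sums $\tilde S$ of $y-\tilde\mu$ are the $\mathcal E$-projection of $\mathcal Gy$ onto the sequences vanishing at the strong $t_j$. By (A.7), (A.20) and (E2), both $Y$ and $\tilde S$ differ from $W$ by sequences of energy $O_P(\lambda+\varrho^2H^3\sqrt L)$.

By (A.8), $\mathrm{Cov}(W)\preceq G$, and $G^{-1}\succeq\mathrm{diag}(v)$. Therefore
$$\mathbb E\|W\|_v^2\le\sum_tv_tG_{tt}\le C\sqrt L,\qquad L\,\mathbb E\|K_w\nabla W\|^2=\frac1L\mathbb E\Big\|\sum_tv_tW_tx_t\Big\|^2\le\frac TL\sum_tv_t\le C\lambda .$$
Now (A.10) and $\|\hat\mu-\tilde\mu\|^2\le\mathcal E(S-\tilde S)$ give the first bound.

For the second, $\hat\mu-f=z-\nabla S$, so it suffices to bound $z-\nabla W$. The symmetric matrix $I-\nabla\mathcal G$ has eigenvalues in $[0,1]$ and trace $1+\sum_tv_tG_{tt}$. The walk's contribution to $W$ has expected energy at most $\sum_tv_tG_{tt}$. Hence $\mathbb E\|z-\nabla W\|^2\le C\sqrt L$. ∎

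### A.8 Proof of Corollary 1

The size statements follow from Theorem 1, (A.22), and $\kappa_j^{-2}\le CH/\lambda$.

For coverage, shift so that $t_j=0$. Let $U_t=p^*\{s:p_s^*>p_t^*\}$ and $A_x=\{t:U_t<x\}$. In the oracle's experiment, let $\mathbb P_t$ be the law with the change at $t$, so that $d\mathbb P_t/d\mathbb P_0=p_t^*/p_0^*$. Shift invariance gives
$$\mathbb E_0\,p^*(A_x)=\sum_t\mathbb E_t\big[p_0^*\mathbb 1\{t\in A_x\}\big]=\sum_t\mathbb E_0\big[p^*_{-t}\mathbb 1\{0\in A_x\}\big]=\mathbb P_0(U_0<x).$$
Ties have probability zero, so
$$x\le\mathbb P_0(U_0<x)\le x+\mathbb E_0\max_tp_t^*.\tag{A.24}$$
By (A.22), $\max_tp_t^*=O_P(\kappa^2)$.

If $0\notin\mathcal{CS}(\alpha,p)$, then $p\{t\ne0:p_t\ge p_0\}\ge1-\alpha$. If $0\in\mathcal{CS}(\alpha,p)$, then $p\{t:p_t>p_0\}<1-\alpha$. It remains to show that both masses equal $U_0+o_P(1)$.

On $\kappa^2|t|\le M$, (A.23) shows that $\log(p_t/p_0)$ and $\Lambda_t$ have the same sign unless $|\Lambda_t|\le\gamma$. The expected number of such $t\neq0$ is at most $C\gamma\sqrt M/\kappa^2$, and each has oracle mass $O_P(\kappa^2)$. Let $\gamma\downarrow0$ and then $M\uparrow\infty$, and use Theorem 1(i). Both coverage claims now follow from (A.24). ∎

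## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 2

Choose $\theta<1$ with $\gamma:=(1-\eta/4)/\sqrt\theta<1$. Let $g$ have independent $\mathcal N(0,\theta v_t)$ increments and an independent $\mathcal N(0,A)$ initial value. Let $\Sigma$ be the covariance of $y$.

As $A\to\infty$, $x_s^\top\Sigma^{-1}x_t$ tends to the entry $G_{st}$ computed with $\theta v$ in place of $v$. This follows from $a^\top\Sigma^{-1}a=\max_r\{2\langle r,a\rangle-r^\top\Sigma r\}$, because the limit forces $r\perp\mathbf 1$. Take $A$ so large that all errors are below $T^{-10}$.

Choose $k\asymp\sqrt L/\lambda^2$ locations in $[T/3,2T/3]$, spaced $H\lambda^2$ apart. After whitening, the alternatives are shifts $a_1,\dots,a_k$ of a standard Gaussian vector. Lemma 1, applied with $\theta v$, gives
$$\tfrac12\|a_i\|^2=(\gamma+o(1))\log k,\qquad\langle a_i,a_{i'}\rangle=O(T^{-9})\quad(i\ne i').$$
Gram–Schmidt changes each $a_i$ by $o(1)$ in norm, and hence each law by $o(1)$ in total variation. So we may assume that the likelihood ratios $\mathcal L_i$ are independent under $\mathbb P_0$.

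For independent centered variables and $1\le s\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum_iX_i|^s\le2\sum_i\mathbb E|X_i|^s$. Choose $s\in(1,2]$ with $s\gamma<1$. Then
$$\mathbb E_0\Big|\frac1k\sum_i\mathcal L_i-1\Big|^s\le Ck^{1-s}\,k^{s(s-1)(\gamma+o(1))}\to0 .$$
So the uniform mixture of the alternatives approaches $\mathbb P_0$ in total variation. ∎

### B.2 Proof of Theorem 3

Given $\tau=(\tau_1,\dots,\tau_L)$, let $X$ have the centered vectors $x_{\tau_\ell}$ as columns. Put
$$P_\tau=X(X^\top X+\omega_0I)^{-1}X^\top,\qquad\Delta_\tau=\det(I+X^\top X/\omega_0).$$
The centered posterior mean is $\mathbb E[P_\tau\mid y]\,z$. The posterior of $\tau$ is the deterministic law $\Pi_0\propto\pi^{\otimes L}\Delta_\tau^{-1/2}$, tilted by $\exp(z^\top P_\tau z/2)$.

Sort the locations and let $N_i\ge0$ be the lengths of the segments they begin. The uncentered Gram matrix is $B^\top\mathrm{diag}(N)B$, where $B$ is lower triangular with unit entries. Centering can only lower the determinant. So the Hadamard and AM–GM inequalities give
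$$1\le\Delta_\tau\le\prod_i(2+N_i/\omega_0)\le(CT/L)^L .$$

Since $\max_t\pi_t\le C/T$, the $\Pi_0$-probability of at most $k=\lceil\gamma L\rceil$ distinct locations is at most
$$(eT/k)^k\,(Ck/T)^L\,(CT/L)^{L/2}\le e^{-L}$$
for a small enough constant $\gamma$.

We have $\|\sum_tb_tx_t\|^2\ge\|b\|^2/4$, and centering is a rank-one change. So with more than $k$ distinct locations, $XX^\top$ has at least $k$ eigenvalues of size at least $1/4$. The deterministic matrix $\bar P=\mathbb E_{\Pi_0}P_\tau$ therefore satisfies $0\preceq\bar P\preceq I$ and $\mathrm{tr}\,\bar P\ge cL$.

By Chebyshev's inequality, $z^\top\bar Pz\ge cL/2$ with probability tending to one. Exponential tilting by a statistic raises its mean, so
$$\|z\|\,\|\mathbb E[\mu\mid y]-f\|\ge\mathbb E[z^\top P_\tau z\mid y]\ge z^\top\bar Pz\ge cL/2 .$$
Since $\|z\|^2\le2T$ with probability tending to one, the theorem follows. ∎
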